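# Greedy Selection Is Optimal for Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the labels of a dataset are the majority vote of $s$ of its Boolean features. We determine, for large $s$, the smallest logistic loss that an efficient algorithm can guarantee using $\lambda s^2$ features. Per example, it equals
$$\mathbb E\log\big(1+e^{-2\lambda-2\sqrt\lambda\,G}\big),\qquad G\sim N(0,1).$$
A greedy algorithm attains this value, and no efficient algorithm improves on it by a constant unless NP has quasi-polynomial time algorithms. In particular, with $o(s^2)$ features one cannot guarantee any constant improvement over the zero vector. The same proof gives the exact threshold for general convex losses. It also shows that the factors $s^2$, $1/\delta$ and $\log(m/\varepsilon)$ in the sparsity bound of Axiotis and Sviridenko (2023) are each necessary.

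## 1 Introduction

Feature selection asks for a model that fits the data and has few nonzero weights. For logistic regression, we are given $A\in[-1,1]^{m\times n}$, with the labels multiplied into the rows, and we seek a sparse $x$ with small loss $f(x)=\sum_{i=1}^m\log(1+e^{-(Ax)_i})$. Finding the best $s$-sparse vector $x^*$ is intractable, so algorithms are allowed more than $s$ features. The basic question is how many more they need.

Shalev-Shwartz et al. (2010) showed that greedy selection reaches loss $f(x^*)+\varepsilon$ with $O(\|x^*\|_1^2m/\varepsilon)$ features. Axiotis and Sviridenko (2023) improved the dependence on $\varepsilon$ exponentially. They obtain loss $(1+\delta)f(x^*)+\varepsilon$ with
$$O\big(\|x^*\|_1^2\,(\delta^{-1}+\log(m/\varepsilon))\big)\tag{1}$$
features. When the entries of $x^*$ are bounded, both results give sparsity quadratic in $s$. So do boosting (Freund, 1995; Freund and Schapire, 1997) and Maurey's sampling argument (Pisier, 1981).

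All of these arguments use only the $\ell_1$ norm of $x^*$. The quadratic dependence on that norm is known to be necessary (Freund, 1995; Shalev-Shwartz et al., 2010), but on instances that have no sparse solution at all. This leaves open whether an algorithm can profit from the existence of one.

Known hardness results do not answer this question. Finding the sparsest solution is NP-hard (Natarajan, 1995), and factors of the form $2^{\log^{1-c}n}$ are hard under quasi-polynomial reductions (Amaldi and Kann, 1998; Foster et al., 2015). These factors do not match the quadratic upper bound. Kelner et al. (2024) and Buhai et al. (2024) give evidence for a related $s$ versus $s^2$ gap in the sample complexity of least squares, based on average-case conjectures about sparse PCA. Lin et al. (2026) prove that a nearly linear dependence on the restricted condition number is necessary for least squares, under a version of the Small-Set Expansion Hypothesis.

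**Our work.** We show that in the worst case a sparse solution gives an efficient algorithm no advantage over its $\ell_1$ norm, even in the leading constant. Consider matrices $A\in\{\pm1\}^{m\times n}$ in which some $s$ columns add up to the all-one vector. For a convex loss $\phi$, define
$$\Psi_\phi(\lambda)=\inf_{\mu\in\mathbb R}\ \mathbb E\,\phi\big(\mu(1+G/\sqrt\lambda)\big).\tag{2}$$
Theorem 4.2 states that $\Psi_\phi(\lambda)$ is the best average loss that can be efficiently guaranteed with $\lambda s^2$ features. The algorithm is classical, and our contribution is the lower bound. Its only assumption is that NP does not have quasi-polynomial time algorithms. Table 1 lists the consequences for logistic regression.

**Table 1.** Number of features needed by efficient algorithms when $x^*$ is $s$-sparse with bounded entries.

| Guarantee | Upper bound | Lower bound (this paper) |
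|---|---|---|
| $f(x)\le1.1f(x^*)+m/4$ | $O(s^2)$, by (1) | $s^2/6$ |
| $f(x)\le(1+\delta)f(x^*)$, when $f(x^*)=\Omega(m)$ | $O(s^2/\delta)$, by (1) | $\Omega(s^2/\delta)$ |
| $f(x)<\log2$, when $Ax^*=\mathbf 1$ | $O(s^2\log m)$, by AdaBoost | $\Omega(s^2\log m)$ |

### 1.1 Techniques

In a reduction from a constraint system with $s$ vertices, the features are the possible labels of the vertices. An algorithm that uses $s^2$ features can place $s$ labels on every vertex, with real weights of either sign. We must show that such a solution satisfies essentially none of the constraints. The proof has three steps.

1. We build a system in which every sparse signed solution has an inverse-polylogarithmic violation. The sparsity allowed here can be far larger than the number of vertices.
2. We spend this room on a tensor power, which makes the violation nearly maximal.
3. We turn violations into Gaussian noise in the margins $(Ax)_i$.

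The first step combines the multiplicity-code expanders of Kalev and Ta-Shma (2022) with ideas from probabilistically checkable proofs. These are plane agreement and tensor codes (Raz and Safra, 1997; Ben-Sasson and Sudan, 2006), routing (Polishchuk and Spielman, 1994), composition (Arora and Safra, 1998) and degree reduction (Papadimitriou and Yannakakis, 1991). We need these ideas for signed measures, so we prove the required statements directly. The second step uses an entropy argument in the style of parallel repetition (Raz, 1998; Holenstein, 2009).

## 2 Preliminaries

**Notation.** We write $\mathbf 1$ for the all-one vector, $\mathbf 1_i$ for the $i$-th basis vector, and $\|x\|_0$ for the number of nonzero entries of $x$. Logarithms are natural. Expectations over finite sets are uniform. The variable $G$ is a standard Gaussian, and $G_\Lambda$ is $G$ clipped to $[-\Lambda,\Lambda]$.

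**Signed measures.** For $x\in\mathbb R^\Sigma$ and a map $\pi$ defined on $\Sigma$, let $(\pi x)(c)=\sum_{\sigma:\pi(\sigma)=c}x(\sigma)$. Then $|\langle\mathbf 1,x\rangle|\le\|\pi x\|_1\le\|x\|_1$.

**Losses and instances.** A *loss* is a convex function $\phi:\mathbb R\to\mathbb R_{\ge0}$ of at most exponential growth. We assume that $\min\{\phi(z),2^j\}$ can be computed within $2^{-j}$ in time polynomial in $j$ and the length of $z$. Put $f_\phi(x)=\sum_i\phi((Ax)_i)$. A matrix $A\in\{\pm1\}^{m\times n}$ is an *$s$-majority instance* if $Ax^*=\mathbf 1$ for some $x^*\in\{0,1\}^n$ with $s$ ones. Algorithms are given $s$.

**Hardness.** We call a task *hard* if a deterministic algorithm for it with running time $2^{\operatorname{polylog}(mn)}$ would imply $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}N})$. Our reductions are deterministic, so the analogous statements for randomized algorithms also hold. All our hard instances satisfy
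$$s\ge\exp\big(\log^{c_0}(mn)\big)\tag{3}$$
for an absolute constant $c_0>0$.

## 3 Sparsity Analysis via Signed Labelings

**Definition 3.1 (System).** A *system* of degree $d$ consists of:

- a finite vertex set $V$, and a finite, possibly empty, label set $\Sigma_v$ for each $v\in V$;
- $d$ perfect matchings of $V$, with repetitions allowed, where $v^i$ denotes the mate of $v$ in the $i$-th matching;
- a map $\pi_{v,i}$ on $\Sigma_v$ for each $v\in V$ and $i\in[d]$.

It is *satisfiable* if there are labels $\sigma_v\in\Sigma_v$ with $\pi_{v,i}(\sigma_v)=\pi_{v^i,i}(\sigma_{v^i})$ for all $v,i$. A *signed labeling* is a family $x$ of vectors $x_v\in\mathbb R^{\Sigma_v}$. Its norm and its violation are
$$\|x\|=\mathbb E_v\|x_v\|_1,\qquad \mathcal E(x)=\mathbb E_{v,i}\big\|\pi_{v,i}x_v-\pi_{v^i,i}x_{v^i}\big\|_1 .$$
The system is *$(K,g)$-sound* if $\mathcal E(x)\ge g\|x\|$ for every $x$ with at most $K$ nonzero entries in total.

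**Weak soundness.** Soundness is a restricted isometry property in $\ell_1$, as in Berinde et al. (2008). The following theorem is proved in Appendix A. What matters is that the bounds on $|V|$ and $g$ do not depend on $b$.

**Theorem 3.2 (Sound systems).** There are absolute constants $d$ and $C_0$ such that the following holds for every fixed $b\ge1$ and all large $N$. From a 3CNF formula of size $N$ one can construct, in time $2^{(\log N)^{O(b)}}$, a system of degree $d$ with $N\le|V|\le2^{\log^2N}$. If the formula is satisfiable, so is the system. Otherwise the system is $(K,g)$-sound, with
$$K=2^{(\log N)^b},\qquad g=(\log N)^{-C_0}.$$

**Amplification.** Let $t\ge1$ and $1/\eta\ge2$ be integers. The *$(t,\eta)$-power* of a system has vertex set $V^t$, and the labels of $v$ are $\Sigma_{v_1}\times\dots\times\Sigma_{v_t}$. It has two kinds of matchings.

- For $i\in[d]^t$, the *full* matching applies matching $i_j$ and its map in every coordinate $j$.
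- For $i\in[d]$, the *partial* matching replaces $v_1$ by $v_1^i$ and fixes the other coordinates. Its map is $\sigma\mapsto(\pi_{v_1,i}(\sigma_1),\sigma_2,\dots,\sigma_t)$.

We repeat each full matching $1/\eta-1$ times and each partial matching $d^{t-1}$ times, so the partial ones form an $\eta$ fraction. A power of a satisfiable system is satisfiable.

Full matchings leave almost no cancellation between the two ends of an edge. Partial matchings penalize labelings that try to exploit the remainder by using very large weights of opposite signs.

**Lemma 3.3 (Amplification).** Suppose that a system is $(K,g)$-sound with $0<g\le1$, and let $t\ge8g^{-2}\log\frac{2}{\eta g}$. Then every signed labeling $x$ of its $(t,\eta)$-power with at most $K$ nonzero entries satisfies
$$\mathcal E(x)\ge2(1-\eta)\,\mathbb E_v|\langle\mathbf 1,x_v\rangle| .$$

*Proof.* Assume $x\ne0$. Fixing $v_2,\sigma_2,\dots,v_t,\sigma_t$ leaves a signed labeling of the original system with at most $K$ nonzero entries. Summing the soundness inequality over these choices shows that the average violation on partial matchings is at least $g\|x\|$.

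For a full matching $i$, put $y_{v,i}=\pi_{v,i}|x_v|$, where the absolute value is entrywise. Define $\omega$ by
$$\omega\|x\|=\mathbb E_{v,i}\sum_c\min\{y_{v,i}(c),y_{v^i,i}(c)\}.$$
For reals $p,p'$ we have $|p-p'|\ge|p|+|p'|-2\min\{|p|,|p'|\}$. Hence the average violation on full matchings is at least $2\mathbb E_v|\langle\mathbf 1,x_v\rangle|-2\omega\|x\|$. It suffices to prove $\omega\le e^{-g^2t/8}$, because then $2\omega\le\eta g$.

Assume $\omega>0$. Let $P_0$ be the distribution of $(v,\sigma,i)$ in which $(v,\sigma)$ is drawn in proportion to $|x_v(\sigma)|$, and $i\in[d]^t$ is uniform and independent. On its support, define the probability distribution
$$P(v,\sigma,i)=\frac{P_0(v,\sigma,i)}{\omega}\min\Big\{1,\frac{y_{v^i,i}(c)}{y_{v,i}(c)}\Big\},\qquad c=\pi_{v,i}(\sigma).$$
Under $P$, the law of $(v,i,c)$ is invariant under replacing $v$ by $v^i$. With entropies taken under $P$, the chain rule and subadditivity give
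$$\log\frac1\omega\ \ge\ \mathrm{KL}(P\|P_0)\ \ge\ t\log d-H(i\mid v,\sigma)\ \ge\ \sum_{j=1}^t\big(\log d-H(i_j\mid v_j,\sigma_j)\big).$$
Choose $j$ with the smallest term. Let $P_j$ be the law of $(v_j,\sigma_j,i_j)$, let $z$ be the law of $(v_j,\sigma_j)$, and let $P'$ be the product of $z$ with the uniform law on $[d]$. Pinsker's inequality gives $\|P_j-P'\|_1\le\sqrt{2\log(1/\omega)/t}$.

Now $z$ is a labeling of the original system with at most $K$ nonzero entries and $\|z\|=1/|V|$. Push $P_j$ and $P'$ forward under $(v,\sigma,i)\mapsto(v,i,\pi_{v,i}(\sigma))$. The first image is invariant under the swap $v\leftrightarrow v^i$. The second is at $\ell_1$ distance $|V|\mathcal E(z)\ge g$ from its swap. Therefore $g\le2\sqrt{2\log(1/\omega)/t}$, which is the required bound. ∎

## 4 Sparse logistic regression

We begin with the upper bound. Algorithm 1 is the potential-based boosting method of Freund (1995) and Schapire (2001). It can also be read as a derandomization of Maurey's sampling.

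> **Algorithm 1: Greedy selection** $(A,s,k,\mu)$
>
> 1. For integers $z$, set $\phi_0(z)=\phi(\mu sz/k)$ and $\phi_{j+1}(z)=\frac{s+1}{2s}\phi_j(z+1)+\frac{s-1}{2s}\phi_j(z-1)$.
> 2. Set $y\leftarrow0$.
> 3. For $j=k-1,\dots,0$, choose $i\in[n]$ minimizing $f_{\phi_j}(y+\mathbf 1_i)$ and set $y\leftarrow y+\mathbf 1_i$.
> 4. Return $x=(\mu s/k)\,y$.

**Lemma 4.1 (Greedy selection).** On an $s$-majority instance, Algorithm 1 returns $x$ with $\|x\|_0\le k$ and $f_\phi(x)\le m\,\mathbb E\phi(\mu sW_k/k)$. Here $W_k$ is a sum of $k$ independent signs of mean $1/s$.

*Proof.* In every row, exactly $(s+1)/2$ of the columns in the support of $x^*$ equal $1$. The average of $f_{\phi_j}(y+\mathbf 1_i)$ over these $s$ columns is therefore $f_{\phi_{j+1}}(y)$. So the potential never increases. Its initial value is $m\phi_k(0)=m\,\mathbb E\phi(\mu sW_k/k)$. ∎

Our main theorem says that this guarantee cannot be improved.

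**Theorem 4.2 (Exact threshold).** Fix a loss $\phi$ and constants $\lambda,\varepsilon>0$. On $s$-majority instances:

1. For all large $s$, Algorithm 1 with suitable $k,\mu$ finds in polynomial time an $x$ with $\|x\|_0\le\lambda s^2$ and $f_\phi(x)\le(\Psi_\phi(\lambda)+\varepsilon)m$.
2. It is hard to find an $x$ with $\|x\|_0\le\lambda s^2$ and $f_\phi(x)\le(\Psi_\phi(\lambda)-\varepsilon)m$.

The second part places no restriction on the signs or magnitudes of the entries of $x$. It follows from a single reduction that serves all convex losses at once. Both theorems are proved in Appendix B.

**Theorem 4.3 (Reduction).** Fix $\Lambda,p\ge1$ and $\eta\in(0,1)$. There is a deterministic quasi-polynomial time reduction from sufficiently large 3CNF formulas to pairs $(A,s)$, with $A\in\{\pm1\}^{m\times n}$ and $s$ satisfying (3), that has the following properties.

- If the formula is satisfiable, then $A$ is an $s$-majority instance.
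- Otherwise, for every integer $k\in[s,s^p]$, every $x$ with $\|x\|_0\le k$ and every convex $\phi$,
$$\frac{f_\phi(x)}m\ \ge\ \mathbb E\,\phi\Big(\mu\Big(1+(1-\eta)\frac s{\sqrt k}G_\Lambda\Big)\Big),\qquad\text{where }\mu=\frac{\langle\mathbf 1,x\rangle}s .$$

**Table 2.** The threshold for three losses.

| $\phi(z)$ | Optimal $\mu$ | $\Psi_\phi(\lambda)$ |
|---|---|---|
| $\log(1+e^{-z})$ | $2\lambda$ | $\mathbb E\log(1+e^{-2\lambda-2\sqrt\lambda G})$ |
| $e^{-z}$ | $\lambda$ | $e^{-\lambda/2}$ |
| $(1-z)^2$ | $\lambda/(1+\lambda)$ | $1/(1+\lambda)$ |

The last two rows of Table 2 are direct computations. For the first, let $Y$ be a uniform sign and $Z=Y(1+G/\sqrt\lambda)$. The expectation in (2) is the log-loss of predicting $Y$ with log-odds $\mu Z$. The true log-odds are $2\lambda Z$, so $\mu=2\lambda$ is optimal and $\Psi_\phi(\lambda)=H(Y\mid Z)$. Thus the logistic threshold is the conditional entropy of a bit sent over a Gaussian channel with signal-to-noise ratio $\lambda$. Since $I(Y;Z)\le\lambda/2$, it is at least $\log2-\lambda/2$.

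**Corollary 4.4.** On $s$-majority instances, it is hard to find an $x$ with $f(x)\le1.1f(x^*)+m/4$ and $\|x\|_0\le s^2/6$. The same holds for sparsity $s^{2-c}\operatorname{polylog}(mn)$, for every fixed $c>0$.

*Proof.* We have $1.1\log(1+e^{-1})+1/4<0.6<\log2-1/12$. Apply Theorem 4.2 with $\lambda=1/6$. The second claim follows from (3). ∎

## 5 Noisy labels and high precision

We now turn to the two terms in (1). One might hope to remove the term $1/\delta$, so that sparsity grows only logarithmically with the precision on non-separable data too. This is impossible even when $x^*$ is a global minimizer of the loss.

**Theorem 5.1 (Noisy labels).** There is an absolute constant $c>0$ with the following property. Fix $p\ge1$ and an efficiently computable $\delta=\delta(s)\in[s^{-p},c]$. Suppose that $A$ has entries $\pm1$ and that $f$ has an $s$-sparse global minimizer $x^*\in\{0,\log3\}^n$. It is hard to find an $x$ with $f(x)\le(1+\delta)f(x^*)$ and $\|x\|_0\le cs^2/\delta$.

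On the instances in the proof we have $f(x^*)=\Theta(m)$. So (1) with $\varepsilon=\delta f(x^*)$ is tight up to a constant factor.

The logarithm is needed as well. On an $s$-majority instance, AdaBoost reaches $f(x)<\log2$, and hence $Ax>0$, with $O(s^2\log m)$ features (Freund and Schapire, 1997).

**Theorem 5.2 (Exact separation).** There is an absolute constant $c>0$ such that, on $s$-majority instances, it is hard to find an $x$ with $Ax>0$ and $\|x\|_0\le cs^2\log m$.

These theorems are proved in Appendix C. Our results concern sparse linear predictors on worst-case data. They do not bound the sample complexity of learners that output dense predictors. We leave open whether the assumption can be weakened to $\mathrm P\ne\mathrm{NP}$.

## A Missing Proofs from Section 3

We start from a trivial system whose labels are entire satisfying assignments. We then repeatedly split each vertex into many vertices with shorter labels, losing a constant factor in soundness each time.

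Throughout this appendix, $\mathbb F$ is a field of prime order $q$. The positive integers $a,w$ satisfy
$$2^w>qK,\qquad\theta:=aw/q\le1/4 .$$
For a polynomial $p$, let $J_\alpha p=(p(\alpha),p'(\alpha),\dots,p^{(w-1)}(\alpha))$. We apply $J_\alpha$ to tuples componentwise.

### A.1 Hashing by derivatives

The next lemma is a pointwise form of the argument of Kalev and Ta-Shma (2022).

**Lemma A.1 (Hashing).** Let $S$ be a set of at most $K$ tuples, each consisting of $r$ polynomials over $\mathbb F$ of degree less than $a$. There are *exceptional sets* $E_p\subseteq\mathbb F$, for $p\in S$, with $|E_p|\le\theta q$, such that $J_\alpha p\ne J_\alpha\tilde p$ whenever $p\ne\tilde p$ and $\alpha\notin E_p\cup E_{\tilde p}$.

*Proof.* Identify $\mathbb F^r$ with an extension field of $\mathbb F$, so that each $p\in S$ is a single polynomial. Since $2^w>qK$, some nonzero multilinear polynomial $Q_0(Y_0,\dots,Y_{w-1})$ over that field vanishes at $J_\alpha p$ for all $\alpha\in\mathbb F$ and $p\in S$. Write $Q[p]=Q(p,p',\dots,p^{(w-1)})$. For multilinear $Q$ this has degree less than $aw<q$. Hence $Q_0[p]=0$ for all $p\in S$.

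Obtain $Q_{i+1}$ by differentiating $Q_i$ in the highest-indexed variable that occurs in it, and stop at a nonzero constant. Let $i(p)\ge1$ be the first index with $Q_{i(p)}[p]\ne0$. Let $E_p$ be the set of roots of $Q_{i(p)}[p]$ in $\mathbb F$.

Suppose that $J_\alpha p=J_\alpha\tilde p$ and $\alpha\notin E_p\cup E_{\tilde p}$. Then $i(p)$ and $i(\tilde p)$ both equal the first $i$ with $Q_i(J_\alpha p)\ne0$. Write $Q_{i-1}=Y_jQ_i+R$, where $Q_i$ and $R$ involve only $Y_0,\dots,Y_{j-1}$. Both $p$ and $\tilde p$ solve the differential equation
$$y^{(j)}Q_i[y]+R[y]=0 .$$
Differentiate it $l$ times and evaluate at $\alpha$. Because $Q_i(J_\alpha p)\ne0$, this determines $y^{(j+l)}(\alpha)$ from the lower derivatives at $\alpha$. So all derivatives of $p$ and $\tilde p$ agree at $\alpha$. Their degrees are below the characteristic, so $p=\tilde p$. ∎

In particular, every signed measure $\nu$ on $S$ satisfies
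$$\mathbb E_\alpha\|J_\alpha\nu\|_1\ge(1-2\theta)\|\nu\|_1.\tag{4}$$
Indeed, $\|J_\alpha\nu\|_1$ is at least the absolute weight of the $p$ with $\alpha\notin E_p$, minus the absolute weight of the others.

### A.2 Tables and views

A *table* $\Pi$ is an $M$-tuple of polynomials in $X_1,X_2,X_3$, of degree less than $a$ in each variable. Let $J^t_\alpha$ denote $J_\alpha$ applied in the variable $X_t$. Operators in different variables commute, once their entries are indexed by the order of differentiation in each variable.

A *view* at $\alpha\in\mathbb F$ is a triple $\sigma=(\sigma_1,\sigma_2,\sigma_3)$. Here $\sigma_t$ is a $wM$-tuple of polynomials in the two variables other than $X_t$, of degree less than $a$ in each. The view of a table is $\Pi[\alpha]=(J^1_\alpha\Pi,J^2_\alpha\Pi,J^3_\alpha\Pi)$. For a signed measure $z$ on tables, $z[\alpha]$ denotes its image under this map.

Views $\sigma$ at $\alpha$ and $\tau$ at $\beta\ne\alpha$ *agree* if
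$$J^u_\beta\sigma_t=J^t_\alpha\tau_u\qquad\text{for all }t\ne u .$$
The lists of left and right sides are the *traces* $\sigma|_\beta$ and $\tau|_\alpha$. They are tuples of univariate polynomials of degree less than $a$, listed in an order fixed for each pair $\{\alpha,\beta\}$. Views of the same table agree.

**Lemma A.2 (Agreement).**

1. Let $\sigma,\tau,\rho$ be views at distinct points $\alpha,\beta,\gamma$. If $\sigma$ agrees with $\tau$ and with $\rho$, then $J_\alpha(\tau|_\gamma)=J_\alpha(\rho|_\beta)$.
2. Pairwise agreeing views $\sigma^\alpha$, for $\alpha\in I$ with $|I|\ge3a$, are the views of a single table.

*Proof.* For the first part, let $(t,u,v)$ be a permutation of $(1,2,3)$. Then
$$J^t_\alpha J^v_\gamma\tau_u=J^v_\gamma J^u_\beta\sigma_t=J^t_\alpha J^u_\beta\rho_v .$$

For the second part, choose $I_0\subset I$ of size $a$. By interpolation, there is a table $\Pi$ whose restriction to $X_1=\alpha$ is the order-zero part of $\sigma^\alpha_1$ for each $\alpha\in I_0$. Let $\beta\in I\setminus I_0$ and $u\in\{2,3\}$. By agreement, $J^u_\beta\Pi$ and $\sigma^\beta_u$ coincide at $X_1=\alpha$ for every $\alpha\in I_0$. So they are equal.

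Now take any $\alpha\in I$ and any $t$, and choose $u\in\{2,3\}\setminus\{t\}$. For each $\beta\in I\setminus(I_0\cup\{\alpha\})$ we have
$$J^u_\beta\sigma^\alpha_t=J^t_\alpha\sigma^\beta_u=J^u_\beta J^t_\alpha\Pi .$$
There are at least $a$ such $\beta$, so $\sigma^\alpha_t=J^t_\alpha\Pi$. ∎

We describe intermediate systems by circuits. A system has *circuit size* $L$ if each vertex $v$ has an arithmetic circuit over $\mathbb F$, of fan-in two and with at most $L$ inputs, gates and outputs in total, such that:

- $\Sigma_v$ is the set of inputs on which certain designated *check gates* vanish;
- the circuit outputs the $d$ vectors $\pi_{v,i}$, and the two ends of an edge output vectors of the same length.

The degree $d$ is an absolute constant. Put $H=\{0,\dots,a-1\}$. We represent polynomials by their values on powers of $H$.

**Lemma A.3 (Encoding).** For a system of circuit size $L$, one can choose $a=\Theta(L^{1/3})$ and $M=O(\log L)$ so that the following holds for each vertex $v$. There are an injection $y\mapsto\Pi_y$ from $\Sigma_v$ to tables, and a notion of a *valid* view at each $\alpha$, such that:

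1. Every view of $\Pi_y$ is valid.
2. A table whose views are valid at $3a$ points equals $\Pi_y$ for some $y\in\Sigma_v$.
3. For $i\le d$, the values on $H^3$ of the $i$-th component of $\Pi_y$ are the entries of $\pi_{v,i}(y)$, padded with zeros.

Validity at $\alpha$ is checked by $O(Ma^2)$ gates, which can be constructed in time $\operatorname{poly}(L,q)$.

*Proof.* Insert copy gates so that the fan-out is at most two. Let $a$ be a power of two large enough to give every input and gate its own position $p\in H^3$. Treat unused positions as gates with constant value zero.

Introduce arrays on $H^3$ for the $d$ output vectors, and three more arrays $\mathrm{val}$, $\mathrm{left}$ and $\mathrm{right}$ for the values and arguments of the gates. The gates and checks give two families of equations:
$$c_0(p)\,\mathrm{val}(p)=c_1(p)+c_2(p)\,\mathrm{left}(p)+c_3(p)\,\mathrm{right}(p)+c_4(p)\,\mathrm{left}(p)\,\mathrm{right}(p),$$
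$$c_5(p)\,\mathrm{val}(p)=0 .$$
The coefficients are known, and the first equation is $0=0$ at input positions.

The wires split into $O(1)$ partial permutations of $H^3$, each carrying entries of $\mathrm{val}$ to one other array. Extend these to permutations, and identify $H^3$ with a Boolean cube by binary expansion. By Beneš (1965), every permutation of this cube can be efficiently written as a product of $O(\log a)$ layers. Each layer is associated with one bit, and it either fixes a point or flips that bit of it. Introduce an array for each layer, with equations
$$\mathrm{new}(p)=c(p)\,\mathrm{old}(p)+(1-c(p))\,\mathrm{old}(p\oplus e),$$
where $e$ is the bit of the layer. A final linear family for each argument or output array copies its entries from the routed arrays, and sets entries without a wire to zero.

There are $O(\log a)$ arrays and families. All entries are determined by the inputs, so the solutions are in bijection with $\Sigma_v$.

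Give a family the direction $t=2$ if it flips a bit of the first coordinate, and $t=1$ otherwise. Fix the other two coordinates $p'\in H^2$, and interpolate the arrays and the coefficients in the variable $X=X_t$. The difference of the two sides becomes a polynomial $\Gamma_{p'}(X)$ of degree less than $3a$. With $Z(X)=\prod_{h\in H}(X-h)$, the family holds exactly when
$$\Gamma_{p'}=Z\cdot(Q_{p'}+X^a\tilde Q_{p'})\qquad\text{for all }p'\in H^2,\tag{5}$$
for some polynomials $Q_{p'},\tilde Q_{p'}$ of degree less than $a$. These polynomials are then unique. As $p'$ varies, they fill exactly two further arrays. Let $\Pi_y$ consist of all the arrays.

Call a view at $\alpha$ valid if every identity (5) holds at $X=\alpha$, with the values read from the order-zero part of $\sigma_t$. Each identity needs $O(1)$ gates, because the coefficients at $\alpha$ can be precomputed. Both sides of (5) have degree less than $3a$, which proves the second property. The other two hold by construction. ∎

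### A.3 Main lemma on decoding signed measures

**Lemma A.4 (Decoding).** Fix a vertex $v$. For each $\alpha\in\mathbb F$, let $x_\alpha$ be a signed measure on the valid views at $\alpha$, with at most $K$ nonzero entries in total. Put
$$\|x\|=\mathbb E_\alpha\|x_\alpha\|_1,\qquad\mathcal E=\mathbb E_{\alpha\ne\beta}\big\|x_\alpha|_\beta-x_\beta|_\alpha\big\|_1 .$$
There is a signed measure $z$ on $\{\Pi_y:y\in\Sigma_v\}$ with $\|z\|_0\le\|x\|_0$ and
$$\mathbb E_\beta\big\|x_\beta-z[\beta]\big\|_1\le65\big(\mathcal E+5\theta\|x\|\big).$$

*Proof.* Let $T_\alpha$ be the support of $x_\alpha$, and let $T$ be the disjoint union of these sets. Write $x(\sigma)$ for the weight of $\sigma\in T$, and put $W=\sum_\sigma|x(\sigma)|=q\|x\|$.

*Step 1: partners.* For each $t\ne u$, regard $\sigma_t$ as a tuple of polynomials in $X_u$. Collecting these tuples gives an injective encoding of $\sigma$ whose image under $J_\beta$ is $\sigma|_\beta$. Lemma A.1 applied to $T_\alpha$ therefore gives exceptional sets $E_\sigma$.

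Call $\sigma\in T_\alpha$ *regular* at $\beta\ne\alpha$ if $\beta\notin E_\sigma$. Call $\sigma\in T_\alpha$ and $\tau\in T_\beta$ *partners* if they agree and each is regular at the other's point. A view has at most one partner at $\beta$, denoted $n_\beta(\sigma)$. It has none at its own point. Giving a missing partner weight zero, define
$$\Delta=\sum_{\sigma\in T}\sum_{\beta\in\mathbb F}\big|x(\sigma)-x(n_\beta(\sigma))\big| .$$

Consider a pair $\{\alpha,\beta\}$ and one value of the trace. Let $r$ and $r'$ be the weights of the regular views with this trace on the two sides, taken to be zero if absent. Let $I$ be the total absolute weight of the irregular views with this trace. This trace contributes at least $|r-r'|-I$ to $\|x_\alpha|_\beta-x_\beta|_\alpha\|_1$, and at most $2|r-r'|+I$ to $\Delta$. The quantities $I$ sum to at most $\theta qW$, and the terms with $\beta=\alpha$ contribute $W\le\theta qW$. Hence
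$$\Delta/q^2\le\mathcal E+4\theta\|x\|.\tag{6}$$

*Step 2: the partners of a view mostly agree.* Say that $(\beta,\gamma)\in\mathbb F^2$ *succeeds* for $\sigma$ if $\beta\ne\gamma$ and the partners $n_\beta(\sigma)$ and $n_\gamma(\sigma)$ exist and agree. Let $p(\sigma)$ be the fraction of pairs that fail. We count the failing triples $(\sigma,\beta,\gamma)$, with weight $|x(\sigma)|$.

The triples with $\beta=\gamma$ weigh $qW$. Those with a missing partner weigh at most $2q\Delta$.

For the rest, apply Lemma A.1, for each pair $\{\beta,\gamma\}$, to the set of all traces of $T_\beta$ at $\gamma$ and of $T_\gamma$ at $\beta$. Suppose that $\sigma\in T_\alpha$ has partners $\tau\in T_\beta$ and $\rho\in T_\gamma$ that disagree. By Lemma A.2(1), $\alpha$ is exceptional for $\tau|_\gamma$ or for $\rho|_\beta$.

In the first case, the triple is determined by $(\tau,\gamma,\alpha)$, and there are at most $\theta q$ choices of $\alpha$ for each $(\tau,\gamma)$. Since $|x(\sigma)|\le|x(\sigma)-x(\tau)|+|x(\tau)|$, these triples weigh at most $q\Delta+\theta q^2W$. The second case is symmetric. Adding up and dividing by $q^3$ gives
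$$\mathbb E_\alpha\sum_{\sigma\in T_\alpha}|x(\sigma)|\,p(\sigma)\le4\Delta/q^2+3\theta\|x\|.\tag{7}$$

*Step 3: decoding one view.* Suppose that $p(\sigma)\le1/16$. Call $\beta$ *good* if $(\beta,\gamma)$ fails for at most $q/4$ values of $\gamma$. The fraction of points that are not good is at most $4p(\sigma)\le1/4$.

For any two good points, there are at least $q/2\ge a$ other points whose partner agrees with both of their partners. By Lemma A.2(1), the traces of these two partners coincide at $a$ points, so the two partners agree. By Lemma A.2(2), there is a table $\Pi(\sigma)$ with $\Pi(\sigma)[\beta]=n_\beta(\sigma)$ for all good $\beta$. By Lemma A.3(2), it has the form $\Pi_y$.

*Step 4: decoding the measure.* For $\alpha\in\mathbb F$, let $z^\alpha$ be the image under $\sigma\mapsto\Pi(\sigma)$ of the part of $x_\alpha$ on which $p(\sigma)\le1/16$. Let $n_\beta x_\alpha$ be the image of $x_\alpha$ under the partial map $n_\beta$. The partner relation is symmetric, so
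$$\mathbb E_{\alpha,\beta}\|x_\beta-n_\beta x_\alpha\|_1=\Delta/q^2 .$$
Next consider $\mathbb E_\beta\|n_\beta x_\alpha-z^\alpha[\beta]\|_1$. A view with $p(\sigma)\le1/16$ contributes at most $8p(\sigma)|x(\sigma)|$ to it. Any other view contributes at most $|x(\sigma)|\le16p(\sigma)|x(\sigma)|$. By (7) and (6),
$$\mathbb E_{\alpha,\beta}\|x_\beta-z^\alpha[\beta]\|_1\le65\Delta/q^2+48\theta\|x\|\le65\mathcal E+308\theta\|x\| .$$
Take $z=z^\alpha$ for the best $\alpha$. ∎

### A.4 Shortening the labels

We use expanders in the following form. There is an absolute constant $d$ such that, on any even number of vertices, one can efficiently construct $d-1$ perfect matchings whose union satisfies
$$\mathbb E_u\|y_u-\bar y\|_1\le O(1)\cdot\mathbb E_{\{u,u'\}\text{ an edge}}\|y_u-y_{u'}\|_1\tag{8}$$
for all real vectors $y_u$ with average $\bar y$.

To see this, take a regular constant-degree edge expander on half as many vertices; explicit ones exist in every size (see Dinur, 2007). Form its bipartite double cover, join the two copies of each vertex, and split the result into perfect matchings by König's theorem. For scalars, (8) is edge expansion applied to level sets. For vectors, sum over the coordinates. This fixes the constant $d$.

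**Lemma A.5 (Splitting).** From a system of degree $d$ and circuit size $L$ one can construct, in time $\operatorname{poly}(|V|,L,q)$, a system of degree $d$ with $2dq(q-1)|V|$ vertices and circuit size $O(w^2L^{2/3}\log L)$. If the old system is satisfiable, so is the new one. If the old system is $(K,g)$-sound, with $g\le1$ and $\theta\le g/3250$, then the new one is $(K,g/C)$-sound for an absolute constant $C$.

*Proof.* Choose $a$ and $M$ by Lemma A.3. For each $v\in V$ and $\alpha\in\mathbb F$, create a *cloud* of vertices
$$(v,\alpha,i,\beta,\mathrm{in}),\quad(v,\alpha,i,\beta,\mathrm{out}),\qquad i\in[d],\ \beta\in\mathbb F\setminus\{\alpha\} .$$
Their labels are the views at $\alpha$ that are valid for $v$. The first $d-1$ matchings form an expander on each cloud and use identity maps. The last matching is as follows.

- It joins $(v,\alpha,i,\beta,\mathrm{in})$ to $(v,\beta,i,\alpha,\mathrm{in})$, and compares the traces.
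- It joins $(v,\alpha,i,\beta,\mathrm{out})$ to $(v^i,\alpha,i,\beta,\mathrm{out})$, and compares the parts of the two views that belong to the $i$-th component.

A view has $3wMa^2$ entries, and a trace is computed by $O(w^2Ma^2)$ gates. This gives the circuit size. If labels $y_v$ satisfy the old system, then the views $\Pi_{y_v}[\alpha]$ satisfy the new one.

For soundness, let $x$ have at most $K$ nonzero entries. Let $\bar x_{v,\alpha}$ be its average over a cloud, so that $\bar x$ also has at most $K$ nonzero entries. Let $\mathcal E_{\rm in}$ and $\mathcal E_{\rm out}$ be the average violations of $\bar x$ on the two kinds of edges in the last matching. By (8) and the triangle inequality,
$$\|x\|\le\|\bar x\|+O(\mathcal E(x)),\qquad\mathcal E_{\rm in}+\mathcal E_{\rm out}=O(\mathcal E(x)).\tag{9}$$

Apply Lemma A.4 at every $v$. Identifying $y$ with $\Pi_y$, we obtain a signed labeling $z$ of the old system with at most $K$ nonzero entries and
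$$\kappa:=\mathbb E_{v,\alpha}\|\bar x_{v,\alpha}-z_v[\alpha]\|_1\le65\big(\mathcal E_{\rm in}+5\theta\|\bar x\|\big).$$
In particular, $\|\bar x\|\le\|z\|+\kappa$.

By Lemma A.3(3), the difference $\pi_{v,i}z_v-\pi_{v^i,i}z_{v^i}$ can be regarded as a signed measure on at most $K$ trivariate polynomials. The corresponding out-edges test its image under the view map. Applying (4) in the variable $X_1$ gives
$$(1-2\theta)\,\mathcal E(z)\le\mathcal E_{\rm out}+2\kappa .$$
The soundness of the old system now yields
$$g\|\bar x\|\le\mathcal E(z)+\kappa\le2\mathcal E_{\rm out}+5\kappa\le325(\mathcal E_{\rm in}+\mathcal E_{\rm out})+1625\,\theta\|\bar x\| .$$
The last term is at most $g\|\bar x\|/2$. Together with (9), this proves $g\|x\|=O(\mathcal E(x))$. ∎

### A.5 Proof of Theorem 3.2

Choose a prime $q\in[N^2,2N^2]$ and the least $w$ with $2^w>qK$. Then $w=O(\log^bN)$.

Start with two vertices, $d$ copies of the matching between them, and identity maps. The labels are the satisfying assignments of the formula. They are defined by a check $y_j(1-y_j)$ for each variable and a product for each clause, so the circuit size is $O(N)$. If the formula is satisfiable, so is this system. Otherwise there are no labels, and the system is vacuously $(K,1)$-sound.

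Apply Lemma A.5 as long as the bound $L$ on the circuit size exceeds $w^{10}$. For large $N$, each round replaces $L$ by $O(w^2L^{2/3}\log L)\le L^{0.9}$. So there is at least one round and there are $O(\log\log N)$ rounds, with an absolute implied constant.

The soundness therefore stays above $(\log N)^{-C_0}$ for an absolute $C_0$. The condition on $\theta$ holds in every round, because $\theta\le1/N$. The final number of vertices lies between $N$ and $N^{O(\log\log N)}\le2^{\log^2N}$.

At the end, each label set has at most $q^{w^{10}}$ candidates. We list all labels and maps explicitly in time $2^{(\log N)^{O(b)}}$. ∎

## B Missing Proofs from Section 4

### B.1 From systems to matrices

Fix $p\ge1$ and $\eta\in(0,1)$. By decreasing $\eta$, assume that $2/\eta$ is an integer. Take the system of Theorem 3.2 with $b=2C_0+4$. Form its $(t,\eta/2)$-power with $t=\lceil(\log N)^{2C_0+1}\rceil$, which meets the condition of Lemma 3.3 for large $N$. Call its vertex set $U$.

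Add a vertex $\infty$ with one label, and put $s=|U|+1$. Then $s\ge N$ and $\log s=O((\log N)^{2C_0+3})$. Hence $K\ge s^p$ for large $N$.

The $n$ columns of $A$ are the pairs $(v,\sigma)$ of a vertex and one of its labels. A *pattern* consists of one of the matchings and a vertex $\gamma\in U\cup\{\infty\}$. If $\gamma\in U$, we replace its edge $\{\gamma,\gamma'\}$ by an edge $\{\infty,\gamma'\}$ with the same constant map at both ends. In either case, every vertex except $\gamma$ is matched. Give the two ends of each edge the orientations $+1$ and $-1$.

A *cell* of the pattern is an edge together with a value taken by one of its two maps. Every column that is not at $\gamma$ lies in exactly one cell. Number the cells by distinct elements of $[n]$.

Let $\mathcal D$ be a multiset of vectors in $\{\pm1\}^n$, to be chosen later. There is one row for each pattern and each $\xi\in\mathcal D$. Its entries are:

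- $1$ in the columns at $\gamma$;
- $\xi_c$ times the orientation of $v$, in a column $(v,\sigma)$ that lies in cell $c$.

For both choices of $\mathcal D$ below, the running time and the product $mn$ are at most $2^{(\log N)^{O(1)}}$, with an absolute exponent. This gives (3).

**Lemma B.1 (Margins).** If the formula is satisfiable, then $A$ is an $s$-majority instance. Otherwise, let $\|x\|_0\le k\le s^p$ and $\mu=\langle\mathbf 1,x\rangle/s$. The entries of $Ax$ have the form $\mu_\gamma+\langle y,\xi\rangle$, where $\mu_\gamma\in\mathbb R$ and $y\in\mathbb R^n$ depend only on $x$ and the pattern, and $\|y\|_0\le k$. Over a uniform pattern,
$$\mathbb E\mu_\gamma=\mu,\qquad\mathbb E\|y\|_1\ge(1-\eta)s|\mu| .$$

*Proof.* In the satisfiable case, take the columns of a satisfying labeling and the column at $\infty$. In every row, the two ends of each edge cancel and $\gamma$ contributes $1$.

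Otherwise, put $\mu_v=\langle\mathbf 1,x_v\rangle$, and let $y_c$ be the oriented sum of the weights in cell $c$. Only the last inequality needs proof. Let $S=\sum_{v\in U}|\mu_v|$. By Lemma 3.3, the $|U|/2$ edges of a random matching have total expected violation at least $(1-\eta/2)S$. Each edge is kept with probability $1-2/s$. The new edge contributes $|\mu_\infty-\mu_{\gamma'}|$ when it is present, which in expectation is at least $(1-1/s)|\mu_\infty|-S/s$. Therefore, for large $s$,
$$\mathbb E\|y\|_1\ge(1-\eta/2-3/s)\big(S+|\mu_\infty|\big)\ge(1-\eta)s|\mu| .\qquad∎$$

### B.2 Comparison with a Gaussian

**Lemma B.2 (Convex comparison).** For every $\Lambda\ge1$ there is an integer $r$ with the following property. Let $\xi$ be a vector of $r$-wise independent uniform signs, let $k\ge r$, and let $\|y\|_0\le k$. Then for every convex $\psi:\mathbb R\to\mathbb R$,
$$\mathbb E\,\psi(\langle y,\xi\rangle)\ge\mathbb E\,\psi\big(\|y\|_1G_\Lambda/\sqrt k\big).$$

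*Proof.* Scale so that $\|y\|_2=1$, and put $\rho=\|y\|_1/\sqrt k\le1$ and $R=\langle y,\xi\rangle$. Both $R$ and $\rho G_\Lambda$ are bounded and have mean zero. By piecewise linear approximation, it suffices to treat $\psi=|\cdot-z|$. If $|z|>\rho\Lambda$, the right side equals $|z|$ and the claim is Jensen's inequality.

Suppose that there are counterexamples with $r\to\infty$ and $|z|\le\rho\Lambda$. Let $\tilde R$ be the sum with the same coefficients and fully independent signs. These sums are uniformly subgaussian. Pass to a subsequence along which $\rho\to\rho_\infty$, $z\to z_\infty$, and $\tilde R$ converges in distribution and in all moments to a subgaussian variable $R_\infty$ of variance one.

The first $r$ moments of $R$ and $\tilde R$ agree. By the method of moments, $R$ also converges in distribution to $R_\infty$. The second moments are bounded, so both $\mathbb E|R-z|$ and $\mathbb E|\tilde R-z|$ tend to $\mathbb E|R_\infty-z_\infty|$. The counterexamples thus give
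$$\mathbb E|R_\infty-z_\infty|\le\mathbb E|\rho_\infty G_\Lambda-z_\infty|.\tag{10}$$

If $\rho_\infty=0$, then $z_\infty=0$, and (10) contradicts $\operatorname{Var}R_\infty=1$.

Suppose that $\rho_\infty>0$. The quantity $\mathbb E|\tilde R-z|$ is a symmetric convex function of the $k$ absolute coefficients, padded with zeros if necessary. It does not increase when each of them is replaced by their average $\rho/\sqrt k$. Since $k\to\infty$, the central limit theorem gives
$$\mathbb E|R_\infty-z_\infty|\ge\mathbb E|\rho_\infty G-z_\infty|=\mathbb E|\rho_\infty G_\Lambda-z_\infty|+\rho_\infty\mathbb E(|G|-\Lambda)_+ .$$
This again contradicts (10). ∎

### B.3 Proof of Theorem 4.3

Let $r$ be given by Lemma B.2. Take $\mathcal D$ to be the standard $r$-wise independent family of size at most $(2n)^r$. It is obtained by evaluating a random polynomial of degree less than $r$ at $n$ points of a binary field, and keeping one bit of each value.

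The satisfiable case is covered by Lemma B.1. For the other case, put $F(u,\rho)=\mathbb E\phi(u+\rho G_\Lambda)$. This function is jointly convex and even in $\rho$, so it is nondecreasing in $|\rho|$. Lemma B.2, Jensen's inequality and Lemma B.1 give, in turn,
$$\frac{f_\phi(x)}m\ \ge\ \mathbb E\,F\Big(\mu_\gamma,\frac{\|y\|_1}{\sqrt k}\Big)\ \ge\ F\Big(\mu,\frac{\mathbb E\|y\|_1}{\sqrt k}\Big)\ \ge\ F\Big(\mu,\frac{(1-\eta)s\mu}{\sqrt k}\Big).\qquad∎$$

### B.4 Proof of Theorem 4.2

Put $k=\lfloor\lambda s^2\rfloor$.

**Upper bound.** Fix a rational $\mu$ that attains (2) within $\varepsilon/3$. As $s\to\infty$, the variable $sW_k/k$ converges in distribution to $1+G/\sqrt\lambda$. By Hoeffding's inequality, its tails are uniformly subgaussian. Since $\phi$ grows at most exponentially, the expectation in Lemma 4.1 converges to $\mathbb E\phi(\mu(1+G/\sqrt\lambda))$.

The proof of Lemma 4.1 does not use convexity. We may therefore round the $2k+1$ values of $\phi_0$ within $\varepsilon/6$, and run the algorithm in exact rational arithmetic in polynomial time.

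**Lower bound.** Let $Z_j=1+(1-1/j)G_j/\sqrt\lambda$. We claim that for some $j\ge2$,
$$\inf_\mu\mathbb E\phi(\mu Z_j)\ge\Psi_\phi(\lambda)-\varepsilon/2 .$$
This is clear if $\phi$ is constant. Otherwise, suppose that the claim fails for every $j$, as witnessed by $\mu_j$. The function $\phi$ tends to infinity in at least one direction. For large $j$, the events $Z_j\ge1$ and $Z_j\le-1$ both have probability bounded away from zero. So the $\mu_j$ are bounded. Fatou's lemma along a convergent subsequence then contradicts (2).

Apply Theorem 4.3 with $\Lambda=j$, $\eta=1/j$ and $p=3$, noting that $s/\sqrt k\ge1/\sqrt\lambda$. If the formula is unsatisfiable, every $k$-sparse vector has loss at least $(\Psi_\phi(\lambda)-\varepsilon/2)m$. If it is satisfiable, the supposed algorithm returns one with loss at most $(\Psi_\phi(\lambda)-\varepsilon)m$. Running the algorithm up to its time bound and checking its output decides 3SAT in quasi-polynomial time. ∎

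## C Missing Proofs from Section 5

### C.1 Proof of Theorem 5.1

Take $A$ from Theorem 4.3 with $\Lambda=1$, $\eta=1/2$ and exponent $p+2$. Stack three copies of $A$ and one copy of $-A$. The logistic loss $f$ of the stacked matrix equals the loss $f_\phi$ of $A$, where
$$\phi(z)=3\log(1+e^{-z})+\log(1+e^z).$$
This function is minimized at $z_0=\log3$. In the satisfiable case, $z_0$ times the planted vector is therefore a global minimizer, with value $f^*=m\phi(z_0)$, where $m$ is the number of rows of $A$.

In the unsatisfiable case, let $s^2\le k\le s^{p+2}$ and put $\rho=s/(2\sqrt k)\le1/2$. For every $\mu$, one of the numbers $\mu(1\pm\rho)$ is at distance $|\mu-z_0|+|\mu|\rho\ge z_0\rho$ from $z_0$. Each of the events $G_1=\pm1$ has probability greater than $0.15$. Moreover, $\phi$ is convex and $\phi''$ is bounded away from zero on $[0,2z_0]$. So Theorem 4.3 gives
$$f(x)\ge(1+c_1s^2/k)\,f^*\qquad\text{whenever }\|x\|_0\le k,$$
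for an absolute $c_1\in(0,1)$. Take $c=c_1/2$ and $k=\lfloor cs^2/\delta\rfloor$. Then $f(x)\ge(1+2\delta)f^*$, and the supposed algorithm distinguishes the two cases. ∎

### C.2 Proof of Theorem 5.2

Use the construction of Section B.1 with $\eta=1/2$ and $p=3$. For $\mathcal D$ we take a bucketed family in the style of Meka and Zuckerman (2013).

Let $u$ be the least power of two that is at least $\log(nP)$, where $P$ is the number of patterns. Independently choose:

- a pairwise independent uniform map $h:[n]\to[u]$;
- a vector $\zeta$ of $4$-wise independent uniform signs;
- a uniform vector $\chi\in\{\pm1\}^u$.

Set $\xi_c=\zeta_c\chi_{h(c)}$. With the standard sample spaces, $|\mathcal D|\le2^u\operatorname{poly}(n,u)$. Hence $\log m=O(u)$.

Suppose that the formula is unsatisfiable, $\|x\|_0\le k\le s^3$ and $Ax>0$. In the notation of Lemma B.1, put $R_j=\sum_{c:h(c)=j}y_c\zeta_c$. Every $\chi$ occurs, so $\mu_\gamma>\sum_j|R_j|$ for every pattern and all $h,\zeta$.

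Let $k_j$ be the number of nonzero entries of $y$ in bucket $j$. We have $\mathbb E_\zeta R_j^4\le3(\mathbb E_\zeta R_j^2)^2$, so Hölder's inequality gives $\mathbb E_\zeta|R_j|\ge(\mathbb E_\zeta R_j^2/3)^{1/2}$. By Cauchy–Schwarz,
$$\mathbb E_\zeta\sum_j|R_j|\ge\sum_{c:\,y_c\ne0}\frac{|y_c|}{\sqrt{3k_{h(c)}}}.$$
Pairwise independence gives $\mathbb E_hk_{h(c)}\le1+k/u$. By Jensen's inequality and Lemma B.1,
$$\mu>\frac{\mathbb E\|y\|_1}{\sqrt{3(1+k/u)}}\ge\frac{s|\mu|}{2\sqrt{3(1+k/u)}} .$$
It follows that $\mu>0$ and $k>u(s^2/12-1)=\Omega(s^2\log m)$.

By (3), $s^2\log m\le s^3$ for large instances. So for a small absolute $c$, no vector with at most $cs^2\log m$ nonzero entries satisfies $Ax>0$. In the satisfiable case $A$ is an $s$-majority instance, and the supposed algorithm would find such a vector. It would therefore decide 3SAT in quasi-polynomial time. ∎
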